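# ALL-OR-NOTHING RECOVERY OF CALIBRATION TEXT FROM WANDA MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse zeroth-order (ZO) fine-tuning can select its perturbation support from Wanda scores computed on downstream training examples. This step uses no gradients or labels and outputs only a binary mask, but the mask is visible in the fine-tuned checkpoint. We ask how much it retains about the examples. For any known $m\times n$ weight matrix with nonzero entries, we show that the mask is determined by its $n$ column counts. For random weights, it nevertheless fixes the activation norms, up to scale, to the optimal relative precision $\Theta(1/m)$. In a first layer with Gaussian embeddings, one linear program then recovers the calibration tokens, and also their order when position embeddings are additive. For random text of length proportional to $n$, we prove a sharp transition at entropy $n\log(m/\sqrt n)$. Below it, the mask determines all of the tokens. Above it, no estimator recovers a constant fraction of them.

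## 1 INTRODUCTION

ZO optimization fine-tunes a language model with forward passes alone (Malladi et al., 2023). Each update depends on the data through a single scalar, which also makes it attractive for private training (Zhang et al., 2024; Tang et al., 2024). WIS-MeZO (Wen et al., 2026) speeds up this procedure by perturbing only the weights with the largest Wanda scores (Sun et al., 2024). It computes the scores on 128 examples from the downstream training split.

This opens a second route from the data to the checkpoint, because comparing the pretrained and fine-tuned weights shows which coordinates were selected. The route looks narrow. Activations are squared, averaged over all calibration tokens, and reduced to top-$k$ decisions with unknown thresholds. Wen et al. make no privacy claim, and their analysis needs the activation norms only to constant relative accuracy. We ask the converse of their support-selection question: *given the mask, what can be said about the data that selected it?*

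We answer this question through near-ties. When a selected weight barely outranks an unselected one, the public weights turn that decision into an almost tight linear inequality on the calibration statistics.

Our main contributions are:

- **Content and Resolution of a Mask.** For generic weights, Wanda masks are in bijection with their column counts. For random weights, a mask determines the activation norms to relative precision $O(1/m)$, and this order cannot be improved.
- **Exact Recovery by Linear Programming.** If the calibration set contains $s$ distinct items from a dictionary of size $D$, their frequencies can be recovered with error $O(s\log D/(mn))$. Rounding recovers any text of up to $c\min(m,n)/\log D$ tokens, verbatim when position embeddings are additive.
- **A Sharp All-or-Nothing Threshold.** We determine, with its constant, the length of random text at which recovery passes from everything to nothing. For a square layer with position embeddings and vocabulary size $V$, it is $n\log n/(2\log V)$.

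The recovery results are proved for the random first-layer model of Section 5. We report no experiments on trained models.

## 2 RELATED WORK

**Activation-Guided Supports.** Wanda was introduced for pruning (Sun et al., 2024). Its score has since been used to choose trainable coordinates for first-order (Ilin et al., 2026) and ZO fine-tuning (Wen et al., 2026). These works study the quality of the support. We study its invertibility, and our results apply equally to row-wise Wanda pruning of a public model.

**Leakage from Compression and Sparsity.** Text can be reconstructed from shared gradients (Petrov et al., 2024), and inputs leak through their own binary activation patterns (Hoefler et al., 2026; Jo et al., 2026). Closest to our question, a recent study (arXiv:2612.45198) measures membership and topic leakage from compressed models whose remaining weights were refitted on private calibration data. In contrast, our observer sees one binary pattern for the entire calibration set and no data-dependent real numbers. To our knowledge, no reconstruction guarantee or matching converse was known for Wanda masks.

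**Quantized Measurements and Sharp Thresholds.** Consistent reconstruction from $\nu$ independent sign measurements estimates an $s$-sparse unit vector with error $\widetilde O(s/\nu)$ (Jacques et al., 2013), and Plan & Vershynin (2013) introduced a linear programming decoder for that problem. We obtain this rate with $\nu=mn$, although a mask involves only $n$ linear statistics and its thresholds depend on the data. Our proofs borrow three ideas: the duality between assignments and their capacities (Aurenhammer et al., 1998), the small-ball method (Mendelson, 2015), and the principle that in a noiseless channel, recovery up to capacity forces total failure beyond it (Niles-Weed & Zadik, 2021).

## 3 PRELIMINARIES

This section defines the mask and explains how fine-tuning exposes it.

### 3.1 WANDA MASKS

Let $W\in\mathbb R^{m\times n}$ be a public pretrained matrix, and let $X\in\mathbb R^{n\times N}$ hold its inputs at $N$ calibration tokens. Define

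$$q_j=\|X_{j,:}\|_2^2/N,\qquad L_{ij}=\log W_{ij}^2,\qquad y_{ij}=L_{ij}+\log q_j .$$

Ranking by the Wanda score $|W_{ij}|\,\|X_{j,:}\|_2$ is the same as ranking by $y_{ij}$. The mask $M=M(q)\in\{0,1\}^{m\times n}$ selects the $k=rn$ largest scores in each row. Matrices with a common input, such as the query, key and value projections, can be stacked into one $W$.

### 3.2 SPARSE ZEROTH-ORDER UPDATES

Fixed-mask WIS-MeZO makes updates of the form $-g\,Z\odot M$, where $Z$ is Gaussian and $g$ is a scaled finite difference. The total update vanishes off the mask, and a single update with $g\ne0$ almost surely has support exactly $M$.

Private ZO methods add independent continuous noise to $g$. Conditioning on everything except the last noise draw shows that the total update then has support exactly $M$ almost surely, however large the noise is. We therefore treat $M$ as observed.

## 4 METHODOLOGY

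This section expresses mask inversion as a linear feasibility problem.

### 4.1 THE CONSISTENCY CONE

The activation statistics compatible with $M$ form the polyhedral cone

$$\mathcal C(M)=\{q'\ge0:\ W_{ij}^2q'_j\le W_{il}^2q'_l\ \text{ whenever } M_{ij}=0,\ M_{il}=1\}.$$

We call $(j,l)$ a **$\delta$-crossing** in row $i$ if $M_{ij}=0$, $M_{il}=1$ and $y_{il}-y_{ij}<\delta$. A $\delta$-crossing in any row implies

$$q'_j/q_j\le e^{\delta}\,q'_l/q_l\qquad\text{for every }q'\in\mathcal C(M).\tag{1}$$

The observer does not need to know which pairs are crossings.

### 4.2 THE MASK INVERSION ALGORITHM

In the first layer, each column of $X$ is the public embedding $x_a$ of an *item* $a$ from a dictionary of size $D$. An item is a token, or a token–position pair when position embeddings are added to the input. Let $p$ be the vector of item frequencies in the calibration set, and let $\Phi_{ja}=(x_a)_j^2$. Then $q=\Phi p$.

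**Algorithm 1** Mask Inversion

**Input:** weights $W$, squared embeddings $\Phi$, mask $M$, token count $N$

1. Find any $\hat p\ge0$ with $\sum_a\hat p_a=1$ and $\Phi\hat p\in\mathcal C(M)$.
2. Return $N\hat p$, rounded entrywise to the nearest integer.

Step 1 is a linear program of polynomial size. It is feasible because $p$ satisfies its constraints.

## 5 THEORETICAL ANALYSIS

We first determine how precisely the mask records $q$, and then translate this precision into recovery of the text. Throughout, $r\in(0,1)$ is fixed, $\bar r=\min(r,1-r)$, and $n$ is sufficiently large. Positive constants $c,C$ may depend on $r$ and on the constants $K,\Lambda$ below. Proofs are in Appendix A.

### 5.1 RESOLUTION ANALYSIS

Let $\mathcal M(W)$ be the set of masks produced by positive vectors $q$ with no tie between ranks $k$ and $k+1$ in any row.

**Theorem 5.1 (Column Counts Determine the Mask).** *If $W$ has nonzero entries, distinct masks in $\mathcal M(W)$ have distinct column sums. Hence $|\mathcal M(W)|\le(m+1)^{n-1}$. For almost every $W$, every $d\in\{0,\dots,m\}^n$ with $\sum_jd_j=mk$ is the vector of column sums of some mask in $\mathcal M(W)$.*

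For $m=n=3072$, the mask occupies 9.4 million bits but is specified, given $W$, by fewer than 36,000. To see what these bits describe, we use a random weight model.

**Assumption 5.2 (Random Weights).** The entries $W_{ij}\sim\mathcal N(\mu_{ij},\sigma_{ij}^2)$ are independent of each other and of $X$, with $|\mu_{ij}|\le K$ and $1/K\le\sigma_{ij}\le K$.

The *bulk* of a positive vector $q$ is $\mathcal J=\{j:1/\Lambda\le q_j\le\Lambda\}$. We call $q$ *regular* if at most $\bar rn/1000$ columns lie outside $\mathcal J$. These columns may be arbitrarily large outlier features.

**Lemma 5.3 (Abundance of Near-Ties).** *Suppose Assumption 5.2 holds and $q$ is fixed and regular. In each row:*

*(a) For distinct $j,l\in\mathcal J$ and $0<\delta\le1/n$, the probability that $l$ has rank $k$, $j$ has rank $k+1$, and $(j,l)$ is a $\delta$-crossing is at least $c\delta/n$.*

*(b) For disjoint nonempty $A,B\subseteq\mathcal J$ with $\max(|A|,|B|)\ge n/1000$, and $0<\delta\le1$,*

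$$\Pr(A\times B\text{ contains no }\delta\text{-crossing})\le\exp\big(-c\,\delta\min(|A|,|B|)\big).$$

The rows are independent, so the exponent in (b) is multiplied by $m$ for the whole mask. Crossings therefore connect all large sets of columns once $\delta$ is of order $1/m$.

**Theorem 5.4 (Optimal Resolution).** *Under the conditions of Lemma 5.3, let $m\ge C\log n$. With probability at least $1-n^{-2}$, every positive $q'\in\mathcal C(M)$ admits $b\in\mathbb R$ such that*

$$\Big(\frac1n\sum_{j\in\mathcal J}\big(\log\tfrac{q'_j}{q_j}-b\big)^2\Big)^{1/2}\le\frac Cm,\qquad \max_{j\in\mathcal J}\big|\log\tfrac{q'_j}{q_j}-b\big|\le\frac{C\log^2n}{m}.$$

*Conversely, fix any $W$ with nonzero entries and draw $\log q$ uniformly from $[-1,1]^n$. Any estimator of $\log q$ from $M$ has root-mean-square error greater than $1/(6(m+1))$, even after the best shift $b$, with probability at least $1-\sqrt n\,2^{1-n}$.*

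The shift is unavoidable because rescaling $q$ leaves the mask unchanged. Apart from scale, the mask records the norms far more precisely than the gradient-energy analysis of WIS-MeZO requires.

### 5.2 RECOVERY ANALYSIS

**Assumption 5.5 (Random Embeddings).** The token embeddings $e_v$, $v\in[V]$, and the position embeddings $\pi_t$ are independent $\mathcal N(0,I_n)$ vectors. The embeddings, the weights and the text are mutually independent. In the *token model*, $x_v=e_v$. In the *positional model*, $x_{(v,t)}=(e_v+\pi_t)/\sqrt2$. In both models, $D\ge n$.

The token model corresponds to architectures with rotary positions, and there $p$ encodes the multiset of tokens. In the positional model, $p$ encodes the multiset of tokens at each position. For a single document, this is the document itself.

**Theorem 5.6 (Recovery by Linear Programming).** *Suppose Assumptions 5.2 and 5.5 hold. Fix any calibration set with $s$ distinct items, and let $\min(m,n)\ge Cs\log D$. With probability at least $1-1/D$, every feasible $\hat p$ in Algorithm 1 satisfies*

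$$\|\hat p-p\|_2\le\frac{Cs\log D}{mn}.$$

*On this event, the algorithm returns the exact counts if $N<mn/(2Cs\log D)$. Both conditions hold whenever $N\le c\min(m,n)/\log D$.*

The next result locates the limit for all estimators. Write $\Omega$ for the public weights and embeddings.

**Theorem 5.7 (All-or-Nothing Threshold).** *Suppose Assumptions 5.2 and 5.5 hold, and the calibration set is one text $v_1,\dots,v_N$ of independent uniform tokens. Let $n\to\infty$ with*

$$m=n^{\alpha+o(1)},\quad V=n^{\beta+o(1)},\quad N/n\to\gamma,\qquad \alpha>\tfrac12,\ \ \beta>1,\ \ 0<\gamma<\infty.$$

*Put $\beta'=\beta-1$ in the token model and $\beta'=\beta$ in the positional model, and define*

$$\gamma^*=\frac{\alpha-1/2}{\beta'}.$$

*(a) If $\gamma<\gamma^*$, then with probability tending to one, every length-$N$ text consistent with $M$ has frequency vector $p$. The mask thus determines the multiset of tokens in the token model and the verbatim text in the positional model.*

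*(b) If $\gamma>\gamma^*$, then $\Pr(v_t\in\mathcal L)\to0$, uniformly over positions $t$ and over lists $\mathcal L$ of at most $N$ tokens computed from $(M,\Omega)$. Every estimator therefore recovers a vanishing expected fraction of the tokens.*

The threshold has a simple interpretation. Each $q_j$ varies by about $n^{-1/2}$ from one text to another and is recorded to precision $1/m$. The mask can therefore hold about $n\log(m/\sqrt n)$ nats, while $p$ has entropy $(\gamma\beta'+o(1))n\log n$. Part (a) says that asymptotically all of this capacity is usable.

Part (b) is not a privacy guarantee. By Lemma A.2, for every $\gamma$ the mask still singles out $p$ from any candidate set whose logarithmic size is a fixed fraction below capacity.

## 6 CONCLUSION

We characterized what a Wanda mask retains about its calibration data. It holds only $n$ column counts, but these determine the activation norms to precision $\Theta(1/m)$ and determine random text up to a sharp threshold. Noise on the ZO scalars does not remove this information, so private fine-tuning must also protect the calibration step or run it on public data.

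The recovery theorems assume exact arithmetic, omit input normalization, and use only the first-layer mask. Masks of deeper layers may reveal more. For $m\ge n$, a logarithmic gap remains between our polynomial-time guarantee and the threshold.

## A PROOFS

We use the Chernoff, Bernstein, bounded-differences, symmetrization and contraction inequalities in their standard forms (Boucheron et al., 2013). Logarithms are natural.

### A.1 PROOF OF THEOREM 5.1

*Proof.* Suppose $M(q)\ne M(q')$ have equal column sums. Among binary matrices with row sums $k$, the mask $M(q)$ uniquely maximizes $\sum_{ij}(L_{ij}+\log q_j)M_{ij}$. The terms in $\log q_j$ agree for the two masks, so $\langle L,M(q)\rangle>\langle L,M(q')\rangle$. Exchanging $q$ and $q'$ gives the opposite inequality, a contradiction. The bound on $|\mathcal M(W)|$ follows because $n-1$ column sums determine the last.

For the last claim, maximize $\langle L,Y\rangle$ over $Y\in[0,1]^{m\times n}$ with row sums $k$ and column sums $d$. This polytope contains $Y_{ij}=d_j/m$, and its vertices are binary because bipartite incidence matrices are totally unimodular. For almost every $W$, the vertices have distinct values, so the maximizer $M$ is unique and binary.

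A solvable linear program has an optimal primal–dual pair in which every tight inequality has a positive multiplier (Goldman & Tucker, 1956). Hence there are $u_j,\theta_i$ such that $L_{ij}+u_j-\theta_i$ is positive where $M_{ij}=1$ and negative where $M_{ij}=0$. Thus $M=M(e^u)$ without ties. □

### A.2 PROOF OF LEMMA 5.3

*Proof.* Drop the row index. The scores $y_j$ are independent, with densities bounded by a constant $f_1\ge1$. Choose a constant $R$ such that $\Pr(|y_j|>R)\le\bar r/4$ for all $j\in\mathcal J$. For these $j$, the density is at least a constant $f_0>0$ on $[-R-1,R+1]$. Let $\mathcal T$ be the event that at most $\bar rn/2$ scores lie outside $[-R,R]$. Chernoff's bound gives $\Pr(\mathcal T^c)\le e^{-cn}$.

**Part (a).** Let $\tau_1>\tau_2$ have ranks $k-1$ and $k$ among the scores other than $y_j,y_l$. If $\tau_1-\tau_2<w$, one of these scores lies within $w$ below the $(k-1)$-th largest of the remaining ones. By independence and a union bound, this has probability at most $nf_1w$.

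Take $w=1/(2nf_1)$. On $\mathcal T$, both $\tau_1$ and $\tau_2$ lie in $[-R,R]$. So with probability at least $1/3$, they lie in $[-R,R]$ and differ by at least $w$. Given such values, the required event occurs if

$$y_j\in(\tau_2,\tau_2+w/2),\qquad y_l\in\big(y_j,\ y_j+\min(\delta,w/2)\big).$$

This has conditional probability at least $f_0^2(w/2)\min(\delta,w/2)\ge c\delta/n$.

**Part (b).** Write $a=\min(|A|,|B|)$ and $x=\delta a$. If $\delta\le1/n$, summing the disjoint events of (a) over $A\times B$ gives a crossing with probability at least $cx$, which suffices.

Now let $\delta>1/n$. Let $S$ be the selected set and $\theta$ the $k$-th largest score. Define

$$G=\{|\theta|\le R,\ \ |A\setminus S|\ge f_0|A|/2,\ \ |B\cap S|\ge f_0|B|/2\}.$$

On $\mathcal T$ we have $|\theta|\le R$, so scores below $-R$ are unselected and scores above $R$ are selected. A bulk score falls in each of these two ranges with probability at least $f_0$. Chernoff's bound on $A$ and on $B$ gives $\Pr(G^c)\le e^{-f_0a/8}+2e^{-cn}$.

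Condition on $S$, on $\theta$, and on the index attaining $\theta$. The joint density of the other scores factorizes, so they remain independent, each restricted to its side of $\theta$. On $G$, each of these bulk scores has conditional density at least $f_0$ within distance one of $\theta$ on that side.

A crossing occurs if some score of $A\setminus S$ lies in $(\theta-\delta/2,\theta)$ and some score of $B\cap S$ lies in $[\theta,\theta+\delta/2)$. The second event is certain if the index attaining $\theta$ is in $B$. Therefore

$$\Pr(\text{crossing})\ge(1-e^{-f_0a/8}-2e^{-cn})(1-e^{-cx})(1-e^{-c\delta n}).$$

Both $a$ and $\delta n$ are at least $\max(1,x)$. So for some $c'>0$, the right side is at least $c'\min(1,x)$ and also at least $1-5e^{-c'x}$. Using the first bound for $x\le(2\log5)/c'$ and the second for larger $x$ proves the claim. □

### A.3 PROOF OF THEOREM 5.4

*Proof.* **Upper bound.** Let $n'=|\mathcal J|$ and $a_*=\lfloor n'/3\rfloor$. For $1\le a\le a_*$, put $\delta_a=C_1\log(en/a)/m$, which is at most one by the hypothesis on $m$.

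There are at most $2(en/a)^{2a}$ disjoint pairs $A,B\subseteq\mathcal J$ with sizes $a$ and $n'-2a$ in either order. By Lemma 5.3(b), a given pair has no $\delta_a$-crossing in any row with probability at most $(en/a)^{-cC_1a}$. Since $(en/a)^a\ge en$, for large $C_1$ all these pairs have crossings with probability at least $1-n^{-2}$.

On this event, take a positive $q'\in\mathcal C(M)$ and sort the values $\log(q'_j/q_j)$, $j\in\mathcal J$, as $\Delta_1\ge\dots\ge\Delta_{n'}$. Applying (1) to a crossing between the first $a$ and the last $n'-2a$ columns gives

$$\Delta_a-\Delta_{2a+1}\le\delta_a\qquad(a\le a_*).$$

Let $b$ be a median of the $\Delta_a$. Then $\Delta_{a_*}-b\le\delta_{a_*}$. From any $a<a_*$, at most $\log_2(n/a)$ steps of $a\mapsto2a+1$ reach an index at least $a_*$, and each step costs at most $\delta_a$. Hence

$$\Delta_a-b\le C\log^2(en/a)/m\qquad\text{for all }a\le n'.$$

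The pairs with reversed sizes give the same bound for $b-\Delta_{n'+1-a}$. Both claims follow, since $\sum_{a\le n}\log^4(en/a)\le Cn$.

**Lower bound.** By Theorem 5.1, an estimator takes at most $(m+1)^{n-1}$ values outside a null set. Consider the points of $[-1,1]^n$ within root-mean-square distance $\varepsilon$ of some shift of one value. They lie in a cylinder of length $2\sqrt n$ and radius $\varepsilon\sqrt n$, whose volume is at most $2\sqrt n(6\varepsilon)^{n-1}$. The success probability is therefore at most $\sqrt n\,(3\varepsilon(m+1))^{n-1}$. Take $\varepsilon=1/(6(m+1))$. □

### A.4 ESTIMATES FOR SQUARED EMBEDDINGS

The rows $\phi_j$ of $\Phi$ are independent copies of a vector $\phi$ with $\chi_1^2$ coordinates. Let $\Sigma_{aa'}=\mathbb E[(x_a)_1(x_{a'})_1]$. For any $h$, the variable $\langle\phi,h\rangle$ is a Gaussian quadratic form with mean $\sum_ah_a$ and

$$\operatorname{Var}\langle\phi,h\rangle=2\sum_{a,a'}h_ah_{a'}\Sigma_{aa'}^2\ge\|h\|_2^2.\tag{2}$$

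The inequality is immediate in the token model. In the positional model, it follows from $\Sigma_{aa'}^2=\frac14\mathbf 1_{v=v'}+\frac14\mathbf 1_{t=t'}+\frac12\mathbf 1_{a=a'}$, whose first two terms are positive semidefinite kernels.

**Lemma A.1.** *(a) If $\sum_ah_a=0$, each of the events $\pm\langle\phi,h\rangle\ge\|h\|_2/16$ has probability at least $1/240$.*

*(b) There is $\Lambda=\Lambda(r)\ge2$ such that $\Pr(\langle\phi,p\rangle\notin[1/\Lambda,\Lambda])\le\bar r/2000$ for every probability vector $p$.*

*Proof.* (a) Assume $h\ne0$ and diagonalize $Q=\pm\langle\phi,h\rangle=\sum_i\lambda_i(Z_i^2-1)$. Its variance is $\sigma^2=2\sum_i\lambda_i^2$, and $\mathbb EQ^4=3\sigma^4+48\sum_i\lambda_i^4\le15\sigma^4$. Hölder's inequality gives $\mathbb EQ_+=\mathbb E|Q|/2\ge\sigma/\sqrt{60}$. The Paley–Zygmund inequality then gives $\Pr(Q\ge\sigma/16)\ge1/240$, and $\sigma\ge\|h\|_2$ by (2).

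(b) Here $Q=\langle\phi,p\rangle=\sum_i\lambda_iZ_i^2$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Markov's inequality gives $\Pr(Q>\Lambda)\le1/\Lambda$ and

$$\Pr(Q<1/\Lambda)\le e\,\mathbb Ee^{-\Lambda Q}\le e(1+2\Lambda)^{-1/2}.$$

Both bounds tend to zero as $\Lambda$ grows. □

We fix this $\Lambda$ from now on. For fixed $p$, the vector $q=\Phi p$ is regular with probability at least $1-e^{-cn}$.

### A.5 PROOF OF THEOREM 5.6

*Proof.* Let $c_0\le1$ be the constant in Lemma 5.3(a). For a large constant $C_1$, set

$$\nu=\lceil C_1s\log D\rceil,\qquad\delta=\frac{4\nu}{c_0mn},\qquad\omega=\frac{c_0\delta}{n}.$$

Taking the constant in the hypothesis large enough ensures $\delta\le1/n$ and $\nu\le n/8$.

**Step 1: Extracting independent crossings.** Conditionally on $\Phi$, give each row an independent random label that equals each ordered pair of distinct columns with probability $\omega$ and is empty otherwise. This is a valid law because $n^2\omega\le1$.

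When $q$ is regular, couple the label to its row so that a label $(j,l)\in\mathcal J^2$ implies the event of Lemma 5.3(a) for $(j,l)$. Such a coupling exists because those events are disjoint and each has probability at least $\omega$. The conditional law of the labels does not depend on $\Phi$, so the labels are independent of $\Phi$.

Scan the rows and keep each nonempty label that shares no column with those already kept. Until $\nu$ pairs are kept, each row succeeds with probability at least $\omega n^2/2=2\nu/m$. With probability at least $1-e^{-\nu/4}$, we obtain disjoint pairs $(j_u,l_u)$, $u\le\nu$. Given the labels, the vectors

$$Y_u=\Big(\frac{\phi_{j_u}}{q_{j_u}}-\frac{\phi_{l_u}}{q_{l_u}}\Big)\mathbf 1\{j_u,l_u\in\mathcal J\}$$

are i.i.d., and their coordinates have bounded subexponential norms.

**Step 2: Every error direction is detected.** Define

$$\mathcal H=\Big\{h:\sum_ah_a=0,\ \|h\|_2=1,\ \|h\|_1\le2\sqrt s\Big\},\qquad\psi(z)=\min(z_+,1).$$

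Fix $h\in\mathcal H$. By Lemma A.1, with probability at least $480^{-2}$, both columns of a pair are in $\mathcal J$, $\langle\phi_{j_u},h\rangle\ge1/16$, and $\langle\phi_{l_u},h\rangle\le0$. Thus

$$\mathbb E\psi(\langle Y_u,h\rangle)\ge c_1:=480^{-2}/(16\Lambda).$$

Let $\epsilon_u$ be independent random signs. Symmetrization, contraction and Bernstein's inequality give

$$\mathbb E\sup_{h\in\mathcal H}\Big[\mathbb E\psi(\langle Y_1,h\rangle)-\frac1\nu\sum_u\psi(\langle Y_u,h\rangle)\Big]\le\frac{4\sqrt s}{\nu}\,\mathbb E\Big\|\sum_u\epsilon_uY_u\Big\|_\infty\le C\sqrt{\frac{s\log D}{\nu}}.$$

For large $C_1$, this is at most $c_1/4$. By bounded differences, the supremum is at most $c_1/2$ with probability at least $1-e^{-c_1^2\nu/8}$. In that case, every $h\in\mathcal H$ has an index $u$ with $\langle Y_u,h\rangle\ge c_1/2$.

**Step 3: Bounding the error.** We also have $\max_{j,a}\Phi_{ja}\le8\log D$ with probability at least $1-2D^{-2}$. This event, regularity, and the events of Steps 1 and 2 hold together with probability at least $1-1/D$.

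Let $\hat p\ne p$ be feasible, and put $h=\hat p-p$ and $\hat q=\Phi\hat p$. The entries of $h$ sum to zero and at most $s$ are negative, so $h/\|h\|_2\in\mathcal H$. The pair $(j,l)$ supplied by Step 2 has $Y_u\neq0$. It therefore lies in $\mathcal J^2$ and is a $\delta$-crossing. By (1),

$$\frac{c_1}2\|h\|_2\le\frac{\hat q_j}{q_j}-\frac{\hat q_l}{q_l}\le2\delta\,\frac{\hat q_l}{q_l}\le2\delta\big(1+16\Lambda\sqrt s\,\log D\,\|h\|_2\big).$$

Since $\delta\le1/n$ and $n\ge Cs\log D$, the coefficient of $\|h\|_2$ on the right is at most $c_1/4$. Hence $\|h\|_2\le8\delta/c_1$, which is the stated bound. Rounding is exact when $\|h\|_2<1/(2N)$, and the last claim follows from $s\le N$. □

### A.6 PROOF OF THEOREM 5.7

Constants may now also depend on $\alpha,\beta,\gamma$. Put $\ell_0=\lceil n/\log^2n\rceil$. Call the text *typical* if at most $\ell_0$ pairs of positions carry equal tokens. The expected number of such pairs is at most $N^2/V=o(\ell_0)$, so the text is typical with probability $1-o(1)$.

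For a fixed typical text, $\mathbb Eq_j=1$, and (2) gives $\operatorname{Var}q_j\le2(N+2\ell_0)/N^2\le4/N$. A Gaussian polynomial $Q$ of degree at most two satisfies $\|Q\|_{L^u}\le(u-1)\|Q\|_{L^2}$ for $u\ge2$ (Janson, 1997). Markov's inequality with $u=2\log n$ and a union bound give, with probability $1-o(1)$,

$$\|\log q\|_\infty\le\delta_n:=C\log n/\sqrt n.\tag{3}$$

On this event, $\mathcal J=[n]$.

**Lemma A.2 (Separation).** *Fix $\varepsilon>0$. Let $\mathcal F$ be a family of frequency vectors of length-$N$ texts, which may depend on the true text but not on $\Omega$. If $\log|\mathcal F|\le(\alpha-\frac12-\varepsilon)n\log n$, then with probability $1-o(1)$ no $p'\in\mathcal F\setminus\{p\}$ has $\Phi p'\in\mathcal C(M)$.*

*Proof.* Fix a typical text. For a candidate $p'\ne p$, write $h=p'-p$, $q'=\Phi p'$ and $\ell=N\|h\|_1/2$. The positive integer $\ell$ is the number of items that must be replaced to obtain the candidate.

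**Near candidates: $\ell<10\ell_0$.** At most $(ND)^\ell$ candidates have a given $\ell$. Since $Nh$ is integral, $\|h\|_2\ge\sqrt\ell/N$. By Lemma A.1(a), with probability at least $1-2e^{-cn}$, both sets

$$A=\{j:\langle\phi_j,h\rangle\ge\|h\|_2/16\},\qquad B=\{l:\langle\phi_l,h\rangle\le0\}$$

have size at least $n/480$.

Put $\delta=\|h\|_2/(32\Lambda)$. Under (3), we have $q'_j/q_j\ge1+2\delta>e^\delta$ on $A$ and $q'_l/q_l\le1$ on $B$. By (1), any $\delta$-crossing in $A\times B$ excludes the candidate. Apply Lemma 5.3(b) to all $m$ rows, conditionally on $\Phi$. The probability that (3) holds and some near candidate is consistent is at most

$$\sum_{1\le\ell<10\ell_0}(ND)^\ell\big(2e^{-cn}+e^{-cm\sqrt\ell}\big)=o(1).$$

Here we used $\ell_0\log(ND)=o(n)$ and $\sqrt{\ell_0}\log(ND)=o(m)$.

**Far candidates: $\ell\ge10\ell_0$.** With probability $1-o(1)$, (3) and the upper bounds of Theorem 5.4 hold, and every entry of $\Phi$ lies in $[e^{-\sqrt n},e^{\sqrt n}]$. Rounding the shift in Theorem 5.4, every consistent candidate then has some $b\in m^{-1}\mathbb Z\cap[-n,n]$ with

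$$|\langle\phi_j,e^{-b}p'-p\rangle|\le\zeta:=C\log^2n/m\qquad\text{for all }j\le n.\tag{4}$$

We bound the unconditional probability of (4) for fixed $p'$ and $b$. The variable $Q=\langle\phi,e^{-b}p'-p\rangle$ is a quadratic form in independent standard Gaussians, one for each token and each position. We claim that its symmetric matrix has at least $2\ell_0$ eigenvalues of modulus at least $1/(2N)$.

At most $2\ell_0$ positions carry a repeated token. Hence at least $8\ell_0$ positions carry an unrepeated token and an item that is absent from the candidate.

- In the token model, the matrix is diagonal, and each such token contributes the entry $-1/N$.
- In the positional model, the candidate has $v'_t\ne v_t$ at these positions. A uniformly random red–blue coloring of the vocabulary makes $v_t$ red and $v'_t$ blue with probability $1/4$. So some coloring does this on a set $T$ of at least $2\ell_0$ of the positions. The submatrix with rows indexed by the tokens $v_t$, $t\in T$, and columns indexed by the positions in $T$ equals $-I/(2N)$. The singular values of a matrix dominate those of any submatrix.

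This proves the claim. The characteristic function of $Q$ therefore satisfies

$$|\mathbb Ee^{\mathrm i\xi Q}|=\prod_i(1+4\lambda_i^2\xi^2)^{-1/4}\le\Big(1+\frac{\xi^2}{N^2}\Big)^{-\ell_0/2}\le\Big(1+\frac{\ell_0\xi^2}{2N^2}\Big)^{-1}.$$

By Fourier inversion, $Q$ has density at most $N/\sqrt{\ell_0}$. The rows of $\Phi$ are independent, so (4) has probability at most

$$(2\zeta N/\sqrt{\ell_0})^n=\exp\big(-(\alpha-\tfrac12-o(1))\,n\log n\big).$$

A union bound over at most $(2mn+1)|\mathcal F|$ pairs $(p',b)$ completes the proof. □

**Lemma A.3 (Capacity).** *$H(M\mid\Omega)\le(\alpha-\frac12+o(1))\,n\log n$.*

*Proof.* Call $(i,j)$ *undecided* if $L_{ij}$ is within $2\delta_n$ of the $k$-th largest of the other entries in row $i$ of $L$. By independence, this has probability at most $4f_1\delta_n$. Every other mask entry is constant over the vectors $q$ satisfying (3).

If column $j$ has $U_j$ undecided entries, its sum takes at most $1+U_j$ values under (3). By Theorem 5.1, at most $\prod_j(1+U_j)$ masks arise under (3), and at most $(m+1)^n$ arise in total. Conditioning on whether (3) holds and applying Jensen's inequality gives

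$$H(M\mid\Omega)\le\log2+n\log(1+4f_1m\delta_n)+o(1)\cdot n\log(m+1).$$

Since $m\delta_n=n^{\alpha-1/2+o(1)}$, the lemma follows. □

*Proof of Theorem 5.7.* Let $N_1\le N$ satisfy $N_1/n\to\gamma_1>0$, and let $U=(v_t)_{t>N_1}$. Let $\mathcal F_U$ be the set of frequency vectors of texts ending in $U$.

In the positional model, $H(p\mid U)=\log|\mathcal F_U|=N_1\log V$. In the token model, $|\mathcal F_U|=\binom{V+N_1-1}{N_1}$ and each value of $p$ has conditional probability at most $N_1!/V^{N_1}$. In both models,

$$H(p\mid U)\ \text{ and }\ \log|\mathcal F_U|\ \text{ equal }\ (\gamma_1\beta'+o(1))\,n\log n.\tag{5}$$

For part (a), take $N_1=N$ and apply Lemma A.2.

For part (b), take any $\gamma_1<\gamma^*$. By Lemma A.2, $(M,\Omega,U)$ determines $p$ with probability $1-o(1)$. Fano's inequality and (5) give

$$H(M\mid\Omega,U)\ge I(p;M\mid\Omega,U)\ge(\gamma_1\beta'-o(1))\,n\log n.$$

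Subtracting this from Lemma A.3 yields

$$I(U;M\mid\Omega)\le\big((\gamma^*-\gamma_1)\beta'+o(1)\big)\,n\log n.$$

The tokens are independent given $\Omega$, so the left side is at least $\sum_{t>N_1}I(v_t;M\mid\Omega)$. Permuting the positions together with their embeddings preserves the mask and the joint law, so $I(v_t;M\mid\Omega)$ is the same for every $t\le N$. Consequently,

$$\limsup_{n\to\infty}\frac{I(v_t;M\mid\Omega)}{\log n}\le\frac{(\gamma^*-\gamma_1)\beta'}{\gamma-\gamma_1}.$$

Letting $\gamma_1\uparrow\gamma^*<\gamma$ shows that $I(v_t;M\mid\Omega)=o(\log n)$. Finally, $v_t$ is uniform and independent of $\Omega$, so Fano's inequality for lists gives

$$\Pr(v_t\in\mathcal L)\le\frac{I(v_t;M\mid\Omega)+\log2}{\log(V/N)}=o(1).$$

This proves part (b). □
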